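# Removing Model Bias with Parallel Data: round complexity of mixed rollouts and policy gradients for nonexpansive dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed policy gradient uses a prior model to speed up learning and environment data to remove the model's bias. This paper asks how fast any method can remove that bias. We consider deterministic nonexpansive closed loops with horizon $H$, a model with one-step error $c$ and Jacobian error $\kappa$, and $K$ rounds of parallel one-step queries to a resettable environment. A damped mixture of model and data predicts the true rollout within $O(cH/\sqrt K)$. In high dimension, no randomized algorithm has a better rate until $K$ is of order $\kappa H$, where the known exponential convergence of Parareal begins. In the same range, the optimal error for a directional derivative of a smooth return decays as $K^{-1/4}$. If the Jacobians are $L$-Lipschitz and can be queried, $\tilde O(1+(LcH^2)^{2/5})$ rounds give high accuracy, improving the exponent $1/2$ of the Parareal guarantee. In that setting we prove a lower bound of order $\min\{H,(LcH^2)^{1/3}\}$, so a gap remains.

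## I. Introduction

Policy gradient (PG) methods in reinforcement learning (RL) obtain their gradients from a model, from data, or from both. A model rollout needs no interaction but is biased. An environment rollout is unbiased, but its steps are taken one after another. Guan *et al.* (2021) proposed mixed policy gradient (MPG), which moves weight from a model-driven PG to a data-driven PG while parallel actors collect data [1]. Their analysis bounds the bias caused by a given model and critic. It leaves open how quickly data can reduce this bias, which limits the acceleration that any such mixture can offer.

Other analyses of model-driven PGs also take the errors as given. Clavera *et al.* (2020) bounded the PG error by the derivative errors of the model and the critic [2]. Zhang *et al.* (2023) bounded its bias and variance, and chose the rollout length for nonexpansive systems [3]. Among methods that correct a model, Abbeel *et al.* (2006) added time-dependent offsets measured along a complete real rollout [4]. Rakhsha *et al.* (2022) accelerated value iteration with a sufficiently accurate transition kernel [5].

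The closest results come from parallel-in-time computation. The Parareal method of Lions *et al.* (2001) corrects a cheap model by parallel calls to an accurate one [6]. Gander and Hairer (2008) proved its nonlinear convergence bound [7]. In our setting, that bound improves on the model only after order $\kappa H$ rounds. Gonzalez *et al.* stabilized parallel Newton methods by damping [8], and later proved a global linear rate whose prefactor can be exponential in $H$ [9]. Nguyen and Cui (2026) obtained horizon-independent rates for PG computation when the closed loop is globally asymptotically and locally exponentially stable [10]. These results do not determine the optimal use of a model with bounded error.

This paper makes three contributions, all for deterministic nonexpansive closed loops.

1) We give a mixed rollout with error $O(cH/\sqrt K)$ after $K$ rounds. It needs no derivatives. The factor gained over the model's worst-case error $cH$ is independent of the horizon, the dimension and $\kappa$.

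2) We prove a matching high-dimensional lower bound for $K\le\kappa H/4-320$, even if queries reveal all derivatives. It covers the rollout, the return and, with rate $K^{-1/4}$, a directional derivative of a smooth return.

3) When Jacobians are $L$-Lipschitz and can be queried, we reduce the rounds needed for high accuracy from order $(LcH^2)^{1/2}$ to $(LcH^2)^{2/5}$, up to logarithms. The exponent cannot be reduced below $1/3$.

Several ingredients are borrowed. The square-root rate echoes the Crandall–Liggett estimate [11], and our schedule and averaging follow the subgradient analysis in [12]. Revealing one hidden direction per round is the method of [13]–[15]. We also use the range-preserving Kirszbraun extension [16], binomial estimates for averaged iterations as in [17], and Newton steps within a proximal method as in [18].

## II. Notations and Preliminaries

### A. Notations

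1. $s\in\mathbb R^d$, $\theta$, $H$: state, policy parameter, horizon
2. $p_t(s,\theta)$, $f_t(s,\theta)$: closed-loop dynamics and model under policy $\pi_\theta$
3. $\delta_t=p_t-f_t$: model error
4. $R_t(s,\theta)$: discounted reward at step $t$
5. $K$, $P$: number of rounds, number of queries per round
6. $\eta_K=cH/\sqrt{K+2}$: error scale after $K$ rounds
7. $\|\cdot\|$: Euclidean norm or its operator norm

### B. Preliminaries

We omit $\theta$ when it is fixed. From a known state $s_0$, the true rollout and the return are

$$s_{t+1}=p_t(s_t),\qquad J(\theta)=\sum_{t=0}^H R_t(s_t,\theta).$$

The term $R_H$ may contain a fixed critic, in which case $J$ is the multi-step target of [1]. We assume that the Lipschitz constants of $R_0,\dots,R_H$ in $s$ sum to at most $L_R$.

An algorithm knows the model and the rewards, and may compute with them freely. In one *round* it chooses at most $P$ queries $(t,s,\theta)$ and then receives the values $p_t(s,\theta)$. It may be randomized, and its queries may depend on all earlier rounds. In our lower bounds, each answer also contains all derivatives of $p_t$ at the query.

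This includes asynchronous systems with $P$ actors. If an environment step takes at least one time unit, the steps started during $[k-1,k)$ form round $k$. Replay, critic training, model refitting and weight selection are all free computation.

The following conditions are imposed for every $t$ and $\theta$.

**Condition 1.** *The maps $p_t$ and $f_t$ are nonexpansive, i.e., 1-Lipschitz, in $s$.*

**Condition 2.** *The model error satisfies $\|\delta_t(s)\|\le c$ for all $s$ and is $\kappa$-Lipschitz in $s$, where $c>0$ and $0<\kappa\le2$.*

Condition 1 is a special case of the bounded Jacobian products assumed in [1]. It restricts our upper bounds and strengthens our lower bounds. The constants $c$ and $\kappa$ correspond to $B_\delta$ and $B_{\nabla\delta s}$ in [1], and $\kappa=2$ is no restriction. The model rollout has error at most $ct$ at step $t$, which is the linear growth condition of [1].

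## III. Mixed Rollout

### A. Data/model mixing

Let $x^0$ be the model rollout from $s_0$. In round $k+1$, query $p_t(x_t^k)$ for all $t<H$. Then set $x_0^{k+1}=s_0$ and compute

$$x_{t+1}^{k+1}=\frac{f_t(x_t^{k+1})+\delta_t(x_t^k)+\lambda_kx_{t+1}^k}{1+\lambda_k},\qquad \lambda_k=\frac{k+1}{4H}.\tag{1}$$

After $K$ rounds, output the weighted average

$$\bar x=\frac{2}{(K+1)(K+2)}\sum_{k=0}^K(k+1)x^k.\tag{2}$$

With $\lambda_k=0$, iteration (1) is Parareal. Its errors obey $\|x^{k+1}_{t+1}-s_{t+1}\|\le\|x_t^{k+1}-s_t\|+\kappa\|x_t^k-s_t\|$. Induction gives the bound of [7] in the form

$$\|x_t^K-s_t\|\le c\,\kappa^K\binom t{K+1}\le cH\,\frac{(\kappa H)^K}{K!}.\tag{3}$$

This is at most $2^{-K}cH$ when $K\ge6\kappa H$.

Before that point, Parareal can stall. Take $f(s)=s$, $p(s)=s-\mathrm{clip}(s,[-c,c])$ and $s_0=c$, so that $\kappa=1$ and $s_t=0$ for $t\ge1$. Induction gives $x_t^K=(-1)^Kc\max\{t-K,0\}$ for $t,K\ge1$. Thus about $H/2$ rounds are needed to bring the error down to $cH/2$.

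### B. Upper bound on the bias

The growing damping in (1) prevents this behavior.

**Theorem 1.** *Given Conditions 1 and 2, for every $K\ge0$ the output (2) satisfies*

$$\max_t\|\bar x_t-s_t\|\le13\eta_K,\qquad\Big|\sum_tR_t(\bar x_t)-J\Big|\le13L_R\eta_K.$$

*If $\nabla J$ is $L_J$-Lipschitz, two parallel runs estimate the derivative of $J$ in any given unit direction within $6\sqrt{L_JL_R\eta_K}$.*

*Proof.* See Appendix A-A.

The model may move states arbitrarily far, and the correction $\delta_t$ need not be dissipative. The proof works because the dissipation of the model telescopes between consecutive rounds.

### C. Lower bound on the bias

A hard environment must stay close to the model everywhere, while revealing only one new direction per round. A shift operator has the second property, but its displacement is unbounded. The next lemma provides both. Let $E_j=\mathrm{span}(\mathbf e_1,\dots,\mathbf e_j)$ and $z_j=\mathbf e_1+\dots+\mathbf e_j$, with $E_0=\{0\}$ and $z_0=0$.

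**Lemma 1.** *For every $m\ge1$ there is a nonexpansive map $T:\mathbb R^m\to\mathbb R^m$ such that $\|Tx-x\|\le1$ for all $x$, and*

$$T(E_j)\subseteq E_{j+1},\qquad Tz_j=z_{j+1}\qquad(0\le j<m).$$

*Proof.* See Appendix A-B.

We hide these directions among many coordinates. Consider a family of problems that differ only in $p$. It is indexed by a sign $\sigma$ and by coordinates $i_1,\dots,i_n$, one from each of $n$ disjoint blocks of size $M$.

**Lemma 2.** *Suppose each query $q$ determines a set $I(q)$ of at most $W$ coordinates with the following property. For $1\le k\le K$, if $I(q)$ contains none of $i_k,\dots,i_n$, then the answer is a function of $q,i_1,\dots,i_k$ alone. Suppose also that changing $\sigma$ always changes a scalar target by at least $2\xi$. If $M\ge10KPW$, then every $K$-round algorithm has error at least $\xi$, with probability at least $2/5$, on some problem of the family.*

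*Proof.* See Appendix A-C.

**Theorem 2.** *Let $L_R,L_J>0$, $P\ge1$ and $0\le K\le\kappa H/4-320$. For each target below there is a family of problems in dimension $O(PH^7)$ satisfying Conditions 1 and 2, with $C^\infty$ time-invariant dynamics, scalar $\theta$ and $L_J$-Lipschitz $J'$. On some problem of the family, any given $K$-round algorithm has, with probability at least $2/5$, error at least*

- *$\eta_K/180$ for the state $s_H$;*
- *$L_R\eta_K/180$ for the return $J(0)$;*
- *$\sqrt{L_JL_R\eta_K}/43$ for the gradient $J'(0)$.*

*Proof.* See Appendix A-D.

All three rates in Theorem 1 are therefore optimal in this range. By (3), the order $\kappa H$ of the range cannot be improved. In particular, these rates cannot be beaten by any choice of MPG weights, rollout lengths or critic learned from the collected data.

## IV. Smooth Dynamics

Theorem 2 places no prescribed bound on second derivatives of the dynamics. We now add one, and let queries return first derivatives, as a differentiable simulator does.

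**Condition 3.** *The Jacobians $\nabla_sp_t$ and $\nabla_sf_t$ are $L$-Lipschitz in $s$.*

Write $\Lambda=LcH^2$. A central difference gives $\|\nabla_s\delta_t\|\le c/h+Lh$ for every $h>0$, so we may take $\kappa\le2\sqrt{Lc}$. Hence (3) guarantees accuracy $\epsilon$ in $O(\sqrt\Lambda+\log(2+cH/\epsilon))$ rounds.

We improve this by running (1) first and then refining its output. The refinement uses the following tool, for which we claim no novelty. The *defect* of a point $x$ for a map $\mathcal G$ is $|\mathcal Gx-x|$.

**Lemma 3.** *Let $\mathcal G$ be a $(1-\nu)$-Lipschitz map on a finite-dimensional normed space, where $0<\nu\le1$, with $L'$-Lipschitz derivative. From a point of defect at most $r$, one can find a point of defect at most $r/2$ using $O(\varrho\log\log(16\varrho))$ evaluations of $\mathcal G$ and its derivative, where $\varrho=\max\{1,\sqrt{L'r}/\nu\}$.*

*Proof.* See Appendix A-E.

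**Theorem 3.** *Given Conditions 1–3 and queries that return first derivatives, all states $s_t$ can be computed within $\epsilon$ in*

$$O\Big(\big(\Lambda^{2/5}+\log(2H+cH/\epsilon)\big)\log\log(16+\Lambda)\Big)$$

*rounds of $H$ queries. Suppose also that the first derivatives of $p_t$ and $R_t$ in $(s,\theta)$ are bounded by $B\ge1$ and are $B$-Lipschitz in $s$. Then one further round gives $\nabla J$ within $O(B^3H^3\epsilon)$.*

*Proof.* See Appendix A-F.

A polynomial dependence on $\Lambda$ is unavoidable.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. If $K+1\le c_0\min\{H,\Lambda^{1/3}\}$, then for every $P$ there is a family of problems, in sufficiently high dimension, satisfying Conditions 1–3 with $\kappa=2$. These problems have scalar $\theta$, a linear reward and $|J'(0)|=1$. On one of them, any given $K$-round algorithm estimates $J'(0)$ with error at least 1, with probability at least $2/5$.*

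*Proof.* See Appendix A-G.

## V. Conclusion

For deterministic nonexpansive closed loops in high dimension, $K$ rounds of data reduce the worst-case rollout bias of a model by a factor of order $\sqrt K$, and no more, until $K$ is of order $\kappa H$. A damped mixture attains this rate. With Lipschitz Jacobians that can be queried, the optimal exponent of $LcH^2$ in the number of rounds lies between $1/3$ and $2/5$. We have not closed this gap. We also leave open whether Theorem 1 extends to all systems with bounded Jacobian products, and whether small state dimensions permit better rates.

## Appendix A: Proofs

### A. Proof of Theorem 1

Fix $1\le\tau\le H$. The first $\tau$ states of each iterate do not depend on later states, so we work with paths $x=(x_1,\dots,x_\tau)$ and set $x_0=s_0$. Let

$$\mu=\frac1{4H},\qquad w_t=(1-2\mu)^{t-1},\qquad\langle x,y\rangle_w=\sum_{t=1}^\tau w_t\langle x_t,y_t\rangle.$$

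Then $1/2\le w_t\le1$ for $1\le t\le H+1$. Define

$$A(x)_t=x_t-f_{t-1}(x_{t-1}),\qquad\Delta(x)_t=\delta_{t-1}(x_{t-1}).$$

We have $\|\Delta(x)\|_w\le G:=c\sqrt H$ and $A(x^0)=0$. The true path $s$ satisfies $A(s)=\Delta(s)$. Iteration (1) reads

$$A(x^{k+1})+\lambda_k(x^{k+1}-x^k)=\Delta(x^k),\qquad\lambda_k=\mu(k+1).\tag{4}$$

Let $N$ be either $A$ or $A-\Delta$, and let $v=x-y$, so that $v_0=0$. Condition 1 and summation by parts give

$$\langle N(x)-N(y),v\rangle_w\ge\frac12\sum_{t=1}^\tau w_t\big(\|v_t\|^2-\|v_{t-1}\|^2\big)\ge\mu\|v\|_w^2+\frac14\|v_\tau\|^2.\tag{5}$$

First, we bound $A_k:=A(x^k)$. Put $h=A_{k+1}-A_k$. By (4) and (5), $\langle h,A_{k+1}-\Delta(x^k)\rangle_w\le0$. Hence

$$\|A_{k+1}\|_w^2-\|A_k\|_w^2=2\langle h,A_{k+1}\rangle_w-\|h\|_w^2\le2G\|h\|_w-\|h\|_w^2\le G^2,$$

and therefore $\|A_k\|_w\le G\sqrt k$.

Next, define

$$e^k=x^k-s,\qquad a_k=\langle A_k-A(s),e^k\rangle_w,\qquad\Phi_k=a_k+\frac{\mu k}2\|e^k\|_w^2,\qquad\Gamma=\frac{G^2}\mu=4c^2H^2.$$

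By (5), $\Phi_k\ge0$. Also $\mu\|e^0\|_w^2\le a_0\le G\|e^0\|_w$, so $\Phi_0\le\Gamma$. For every $k$,

$$a_k\le G\sqrt{2(k+1)}\,\|e^k\|_w\le\Gamma+\frac{\mu(k+1)}2\|e^k\|_w^2,$$

which implies

$$\Phi_k\le\Gamma+\mu(k+1)\|e^k\|_w^2.\tag{6}$$

Let $g^k=\Delta(x^k)-\Delta(s)$, so that $\|g^k\|_w\le2G$. Subtract $A(s)=\Delta(s)$ from (4) and take the inner product with $e^{k+1}$:

$$a_{k+1}+\frac{\lambda_k}2\Big(\|e^{k+1}\|_w^2-\|e^k\|_w^2+\|e^{k+1}-e^k\|_w^2\Big)=\langle g^k,e^k\rangle_w+\langle g^k,e^{k+1}-e^k\rangle_w.$$

By (5) for $A-\Delta$, the first term on the right is at most $a_k-\mu\|e^k\|_w^2-\frac14\|e_\tau^k\|^2$. The second is at most $\frac{\lambda_k}2\|e^{k+1}-e^k\|_w^2+2G^2/\lambda_k$. Using (6), we obtain

$$\Phi_{k+1}+\frac14\|e_\tau^k\|^2\le\Phi_k-\frac\mu2\|e^k\|_w^2+\frac{2\Gamma}{k+1}\le\Phi_k-\frac{\Phi_k-5\Gamma}{2(k+1)}.\tag{7}$$

Induction gives $\Phi_k\le5\Gamma$. Multiplying (7) by $k+1$ then yields

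$$\frac{k+1}4\|e_\tau^k\|^2\le k\Phi_k-(k+1)\Phi_{k+1}+5\Gamma.$$

Sum over $0\le k\le K$; the iterate $x^{K+1}$ is used only in the analysis. By Jensen's inequality,

$$\|\bar x_\tau-s_\tau\|^2\le\frac{40\Gamma}{K+2}=160\,\eta_K^2.$$

Since $\tau$ was arbitrary, the state bound follows, and it implies the return bound.

Finally, estimate $J(\theta\pm hv)$ for a unit vector $v$ and a step $h>0$. The central difference has error at most $L_Jh/2+13L_R\eta_K/h$. The best $h$ gives $\sqrt{26L_JL_R\eta_K}$. ∎

### B. Proof of Lemma 1

We first recall the extension fact of [16], with a proof. Let $T$ be nonexpansive on a subset $Y$ of a Euclidean space. Suppose that all displacements $g_y=Ty-y$ lie in a compact convex set $C$. To define $Tx=x+g$ at a new point, we need $g\in C$ such that

$$\phi_y(g):=\|g-g_y\|^2+2\langle g-g_y,x-y\rangle\le0\qquad\text{for all }y\in Y.$$

For a finitely supported probability vector $(\omega_y)$, the mean $\bar g=\sum_y\omega_yg_y$ lies in $C$ and satisfies

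$$\sum_y\omega_y\phi_y(\bar g)=\frac12\sum_{y,y'}\omega_y\omega_{y'}\big(\|Ty-Ty'\|^2-\|y-y'\|^2\big)\le0.$$

Each $\phi_y$ is convex, so the minimax theorem gives a solution of any finite set of these inequalities. Compactness gives a solution of all of them. By repeating this on a countable dense set and passing to limits, we can extend $T$ to any given subspace, with displacements in $C$.

Now set $T0=z_1$. Suppose $T:E_j\to E_{j+1}$ has the required properties and $j+2\le m$. Define $Tz_{j+1}=z_{j+2}$. This preserves nonexpansiveness, because for $x\in E_j$,

$$\|Tx-z_{j+2}\|^2=\|Tx-z_{j+1}\|^2+1\le\|x-z_j\|^2+1=\|x-z_{j+1}\|^2.$$

Extend $T$ to $E_{j+1}$, taking $C$ to be the unit ball of $E_{j+2}$. This completes the inductive step. After reaching $E_{m-1}$, extend once more to $\mathbb R^m$, taking $C$ to be its unit ball. ∎

### C. Proof of Lemma 2

Choose $\sigma,i_1,\dots,i_n$ independently and uniformly. Consider a modified run in which every query $q$ of round $k$ is answered by the stated function of $q,i_1,\dots,i_k$, extended arbitrarily where it is undefined.

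In this run, the queries of round $k$ depend only on the algorithm's random seed and $i_1,\dots,i_{k-1}$. Each coordinate of $I(q)$ therefore equals one of $i_k,\dots,i_n$ with probability at most $1/M$. By a union bound, the modified and actual runs differ with probability at most $KPW/M\le1/10$.

The modified output does not depend on $\sigma$. Its error is at least $\xi$ for at least one of the two signs. The actual error is thus at least $\xi$ with probability at least $1/2-1/10$. By averaging, this holds for some fixed problem. ∎

### D. Proof of Theorem 2

*Construction.* Put

$$n=2K+640,\qquad\alpha=\frac nH\le\frac\kappa2\le1,\qquad m=H+n,\qquad\zeta=\frac1{2H(\sqrt m+1)}.$$

We first treat $c=\alpha$, and rescale at the end. The state has $H$ public coordinates and $n$ blocks of size $M$. Define an isometric embedding $U:\mathbb R^m\to\mathbb R^d$ by $U\mathbf e_j=\mathbf e_j$ for $j\le H$, and

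$$U\mathbf e_{H+j}=\begin{cases}\mathbf e_{i_j},&1\le j\le n/2,\\ \sigma\mathbf e_{i_j},&n/2<j\le n.\end{cases}$$

Let $\Pi$ be the projection onto the ball of radius $2H$. Let $S$ apply $\Pi$ and then replace each coordinate $u$ by $\mathrm{sign}(u)\max\{|u|-\zeta,0\}$. This map is nonexpansive. With $T$ from Lemma 1, set

$$f=(1-\alpha)\mathrm{Id}+\alpha S,\qquad p=f+\alpha\,U(T-\mathrm{Id})U^\top S,\qquad s_0=Uz_H.$$

The model and the initial state are the same throughout the family.

The map $T_U=\mathrm{Id}+U(T-\mathrm{Id})U^\top$ acts as $T$ on the range of $U$ and as the identity on its orthogonal complement. Hence $p=(1-\alpha)\mathrm{Id}+\alpha T_US$ is nonexpansive, as is $f$. Their difference is bounded by $\alpha$ and is $2\alpha$-Lipschitz. Thus Conditions 1 and 2 hold.

Let $\ell(x)$ be the norm of the negative part of $x$. Convolve $p$, $f$ and $\ell$ with one smooth probability density supported in the ball of radius $\zeta/2$, and keep the same names. This makes them $C^\infty$, preserves Conditions 1 and 2, and changes each by at most $\zeta/2$. The function $\ell$ remains nonnegative and 1-Lipschitz.

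*The true rollout.* In $\mathbb R^m$, define $y_0=z_H$ and $y_{t+1}=(1-\alpha)y_t+\alpha Ty_t$. By convexity and Lemma 1, for $1\le j\le m$,

$$\|y_{t+1}-z_j\|^2\le(1-\alpha)\|y_t-z_j\|^2+\alpha\|y_t-z_{j-1}\|^2.$$

Apply this $H$ times, starting with $j=m>H$. If $X$ is binomial with parameters $(H,\alpha)$, then

$$\|y_H-z_m\|^2\le\mathbb E\|z_H-z_{m-X}\|^2=\mathbb E|n-X|\le\sqrt n.$$

For $t\le H$ we have $\|y_t\|\le\sqrt H+n\le2H$, so $\|S(Uy_t)-Uy_t\|\le\zeta\sqrt m$. Consequently $\|p(Uy_t)-Uy_{t+1}\|\le\zeta(\sqrt m+1)$. Nonexpansiveness gives $\|s_H-Uy_H\|\le1/2$.

Before convolution, $\ell(Uz_m)$ equals $0$ for $\sigma=1$ and $\sqrt{n/2}$ for $\sigma=-1$. The value $\ell(s_H)$ differs from this by at most $n^{1/4}+1\le\sqrt n/4$, since $n\ge640$. Its two values therefore lie in $[0,\sqrt n]$ and differ by at least $\sqrt n/5$.

*Information in a query.* For a query $q$ at state $x$, let

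$$I(q)=\{i:|\Pi(x)_i|>\zeta/4\}.$$

This set has at most $W=\lceil64H^2/\zeta^2\rceil=O(H^5)$ elements. If $\|x'-x\|\le3\zeta/4$, then $S(x')$ is supported in $I(q)$.

Suppose $I(q)$ misses $i_k,\dots,i_n$, where $k\le K\le n/2$. Then $U^\top S(x')\in E_{H+k-1}$, and its image under $T$ lies in $E_{H+k}$. Thus the smoothed map $p$, within distance $\zeta/4$ of $x$, is determined by $i_1,\dots,i_k$. Lemma 2 applies with $M=10(K+1)PW$, and $d=H+nM=O(PH^7)$.

*Rescaling.* Multiply all lengths, including the values of $\ell$, by $c/\alpha$. The model error becomes $c$, and Lipschitz constants are unchanged. Put

$$D=\frac{cH}{\sqrt n}\ge\frac{\eta_K}{18}.$$

Now $\ell(s_H)\in[0,D]$, and Lemma 2 gives error at least $D/10$ in estimating it. Since $\ell$ is 1-Lipschitz, this proves the state bound.

Set $R_t=0$ for $t<H$. The reward $R_H=L_R\ell$ proves the return bound. For the gradient, take

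$$R_H(s,\theta)=L_R\ell(s)\sin(\theta/h),\qquad h=\sqrt{L_RD/L_J}.$$

Then $|J''|\le L_J$ and $J'(0)=L_R\ell(s_H)/h$. The error is at least $\sqrt{L_JL_RD}/10\ge\sqrt{L_JL_R\eta_K}/43$. ∎

### E. Proof of Lemma 3

Put $\lambda=\varrho\nu$, so that $\lambda^2\ge L'r$. Given $x$ with defect $r_x\le r$, define

$$\Psi(z)=\mathcal Gz-z-\lambda(z-x).$$

The derivative of $\Psi$ has an inverse of norm at most $1/(\lambda+\nu)$ everywhere. A Newton step $z\mapsto z'$ therefore satisfies

$$|\Psi(z')|\le\frac{L'}{2\lambda^2}|\Psi(z)|^2\le\frac{|\Psi(z)|^2}{2r}.$$

Starting at $x$, we have $|\Psi|\le2r\,2^{-2^i}$ after $i$ steps. So $O(\log\log(16\varrho))$ steps give a point $z$ with $|\Psi(z)|\le\xi:=r/(16\varrho)$.

Since $(\lambda+\nu)|z-x|\le|\Psi(z)-\Psi(x)|\le r_x+\xi$, the defect of $z$ is at most

$$\lambda|z-x|+\xi\le\Big(1-\frac1{2\varrho}\Big)r_x+\frac r{8\varrho}\le r.$$

We may thus repeat the procedure from $z$. After $j$ repetitions the defect is at most $r/4+(1-1/(2\varrho))^j\cdot3r/4$. This is at most $r/2$ for $j=\lceil3\varrho\rceil$. ∎

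### F. Proof of Theorem 3

Run Theorem 1 with $K=\lceil\Lambda^{2/5}\rceil$, and put $D=13\eta_K$. Then $LDH=O(\Lambda^{4/5})$.

With the weights of Appendix A-A, define

$$|x|=\max_{1\le t\le H}w_t\|x_t\|,\qquad\mathcal P(x)_t=p_{t-1}(x_{t-1}).$$

The map $\mathcal P$ is $(1-1/(2H))$-Lipschitz, has a $2L$-Lipschitz derivative, and fixes $s$. One round evaluates $\mathcal P$ and its derivative. Moreover, $|\bar x-s|\le D$.

Consider the $(1-\nu)$-Lipschitz maps $\mathcal G_\nu=(1-\nu)\mathcal P+\nu\bar x$. Suppose $x$ has defect at most $\nu D$ for $\mathcal G_\nu$. This holds initially with $\nu=1$ and $x=\bar x$. Then

$$|x-s|\le2\nu D+(1-\nu)|x-s|,$$

so $|x-s|\le2D$ and $|\mathcal Px-\bar x|\le3D$. Hence $x$ has defect at most $4\nu D$ for every $\mathcal G_{\nu'}$ with $0\le\nu'\le\nu$. Three applications of Lemma 3 to $\mathcal G_{\nu/2}$ restore the hypothesis with $\nu/2$ in place of $\nu$. Each has $\varrho=O(1+\sqrt{LD/\nu})$.

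Continue until $\nu\le1/H$ for the first time. The defect for $\mathcal P=\mathcal G_0$ is then at most $4D/H$. Apply Lemma 3 to $\mathcal P$ until the defect is at most $\epsilon/(4H)$. The $i$th application has $\varrho=O(1+\sqrt{LDH\,2^{-i}})$. At the end $|x-s|\le\epsilon/2$, so every state has error at most $\epsilon$.

Summing the two geometric series, the refinement takes

$$O\Big(\big(\sqrt{LDH}+\log(2H)+\log(2+D/\epsilon)\big)\log\log(16+\Lambda)\Big)$$

rounds. This proves the stated count.

For the gradient, the chain rule gives

$$\nabla J=\sum_t\nabla_\theta R_t+\sum_{u<t}\nabla_sR_t\,\big(\nabla_sp_{t-1}\cdots\nabla_sp_{u+1}\big)\,\nabla_\theta p_u.$$

Evaluate every factor at the approximate states. Each factor changes by at most $B\epsilon$. Each product in parentheses changes by at most $HB\epsilon$, because its factors have norm at most 1. There are $O(H^2)$ terms, so the total error is $O(B^3H^3\epsilon)$. ∎

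### G. Proof of Theorem 4

*A planar map.* Choose smooth functions $g,\psi$ on $[0,\infty)$ as follows.

- The function $g$ vanishes on $[0,1]$ and has $0\le g'\le1$, with $g'=1$ on $[2,12]$ and $g'=0$ on $[13,\infty)$. Thus $g\le12$.
- The function $\psi$ equals 0 on $[0,4]$ and 1 on $[12,\infty)$, with $0\le r\psi'(r)\le1$. This is possible because $\ln3>1$.

For $z\in\mathbb R^2$, let $r=\|z\|$, and let $z^\perp$ be $z$ rotated by $\pi/2$. Define

$$V^\pm(z)=-g(r)\,z/r\pm\psi(r)\,z^\perp.$$

In the polar frame, the symmetric part of its Jacobian is

$$\begin{pmatrix}-g'&\pm r\psi'/2\\ \pm r\psi'/2&-g/r\end{pmatrix}.$$

This matrix is negative semidefinite, because both diagonal entries are at most $-1/2$ wherever $\psi'\ne0$. The second derivatives of $V^\pm$ are bounded by an absolute constant.

Take $c_0\le1/3$, so that $H\ge2K+3$, and set

$$n=\Big\lfloor\frac{H-1}{2K+2}\Big\rfloor\ge\frac H{8(K+1)},\qquad\alpha=\frac\pi{2n},\qquad a=\frac c{25\alpha},\qquad\rho=\frac a{104(K+1)}.$$

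Let $V(z)=\rho V^+(z/\rho)+aV^-(z/a)$. The two rotations cancel for $r\ge12a$, so $\|V\|\le25a$.

Let $G$ be the time-$\alpha$ flow of $V$. It is nonexpansive, moves each point by at most $25\alpha a=c$, and is the identity for $r\le\rho$. All first derivatives of the flow have norm at most 1, so the variational equation gives

$$\|\nabla^2G\|\le\alpha\sup\|\nabla^2V\|=O(\alpha/\rho)=O\Big(\frac{(K+1)^3}{cH^2}\Big).$$

This is at most $L/2$ if $c_0$ is small enough.

On the annulus $13\rho\le r\le a$, the flow has unit angular speed and constant inward speed $\rho g(13)\le12\rho$. Hence $n$ applications of $G$ make a quarter turn, as long as the orbit stays there. Conjugating $G$ by a reflection reverses the turn.

*The problems.* Let $u_0$ be a public coordinate vector, and let $u_j=\mathbf e_{i_j}$ for $1\le j\le K+1$. Plane $j$ is spanned by $u_{j-1}$ and $u_j$.

Fix a smooth concave nondecreasing function $h\le2$ with $h(r)=r$ on $[0,1]$, constant for large $r$. Put $\chi(x)=\bar r\,h(\|x\|/\bar r)\,x/\|x\|$ and $\chi(0)=0$. This map is nonexpansive, is bounded by $2\bar r$, and is the identity on the ball of radius $\bar r$. Its second derivative is $O(1/\bar r)$ in every dimension. Choose $\bar r\ge a$ so that $\|\nabla^2\chi\|\le L/2$.

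Set $s_0=(a/2)u_0$ and $p_0(s,\theta)=f_0(s,\theta)=s+\theta u_0$. For $t\ge1$, let $f_t=\chi$. After step 0, the environment has $2K+2$ stages of $n$ steps. Each step applies $\chi$, and then applies $G$ or its reflected version in one plane, leaving the other coordinates unchanged. The stages are:

1. forward turns in planes $1,\dots,K+1$;
2. a turn in plane $K+1$, backward if $\sigma=1$ and forward if $\sigma=-1$;
3. backward turns in planes $K,\dots,1$.

At any remaining step, $p_t=\chi$. Conditions 1–3 follow from the bounds on $G$ and $\chi$. The only nonzero reward is $R_H(s)=\langle u_0,s\rangle$.

The initial radius is $a/2=52\rho(K+1)$. The total inward motion is at most $12\pi\rho(K+1)<38\rho(K+1)$. For $\theta$ near 0, the rollout therefore stays in the annulus, and

$$s_H=\sigma\big(a/2+\theta-\pi(K+1)\rho g(13)\big)u_0.$$

Thus $J'(0)=\sigma$.

*Information in a query.* For a query $q$ at state $x$, let $I(q)=\{i:|\chi(x)_i|>\rho/2\}$. This set has at most $W=\lceil16\bar r^2/\rho^2\rceil$ elements. Suppose it misses $i_k,\dots,i_{K+1}$, where $1\le k\le K$.

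In every plane $j>k$, the component of $\chi(x)$ has norm at most $\rho/\sqrt2$, so the corresponding steps equal $\chi$ near $x$. This includes the only stage that depends on $\sigma$. All other steps are determined by $i_1,\dots,i_k$. Lemma 2, with $K+1$ blocks of size $10(K+1)PW$ and with $\xi=1$, completes the proof. ∎
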